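\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\set}[2]{\{#1 \mid #2\}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
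\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}

\title{\LARGE \bf A Short Proof of Robust Stability for\\
Layered Model Predictive Control of Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layered Model Predictive Control (MPC) steers a hybrid system by choosing a mode sequence slowly and re-planning along it quickly. Olkin and Ames showed that such a controller reaches its final domain in finite time and is robustly asymptotically stable there. Their theorem assumes standard cost and terminal conditions, a small valid tracking tube, persistent feasibility, and a last reset that lands in a guard-free sublevel set of the cost. Its proof rests on a general inherent robustness theorem for suboptimal MPC, and through it on input-to-state Lyapunov theory. We give a direct proof that uses neither. The shifted plan meets its state constraints and its cost bound strictly, so compactness provides a uniform margin. This yields one inequality that accounts for feasibility, invariance and descent in the final domain. A single supremum then supplies both comparison functions of the stability estimate. The conventions left implicit in the original statement are spelled out, and two of them are illustrated by examples.
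\end{abstract}

\section{Introduction}
A robot that makes and breaks contact is a hybrid system, and controlling it means choosing both a sequence of contacts and the motion between them. Olkin and Ames \cite{olkin} assign these tasks to separate layers. A hybrid MPC selects domains and guards, a fixed mode MPC re-plans along that selection, and a low level controller keeps the state in a tube around the plan. Their main result \cite[Thm.~2]{olkin} concerns this loop under disturbances. Suppose that the usual cost and terminal conditions hold, that the fixed mode problem stays feasible, and that the last reset lands in a guard-free sublevel set $\calS$ of the cost. Then the state reaches $\calS$ in finite time and, for small tubes, obeys an input-to-state stability (ISS) estimate from then on. This paper gives an elementary proof of that theorem.

Arrival in $\calS$ follows from the intermediate value theorem. The difficulty lies afterwards, because the optimal cost may be discontinuous and nominally stable MPC can have no robustness at all \cite{grimm}. For this part, \cite{olkin} invokes the theorem of Allan, Bates, Risbeck and Rawlings \cite[Thm.~21]{allan}, which builds on \cite{pannocchia, yu}. That proof extends the state by a warm start and bounds the cost by comparison functions. It then estimates perturbations through class $\calK$ moduli of continuity, proves feasibility, invariance and descent in turn, and finishes with an ISS Lyapunov theorem in the style of \cite{jiang}. A version based on the optimal cost appears in \cite{kuntz}. Closest to our argument are the level set proofs in \cite{yu}, \cite[Sec.~3.2.4]{rawlings} and \cite[Prop.~3.2]{makarow}. They show that a sublevel set is invariant and that the state enters a prescribed smaller one, which is a practical stability statement.

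Several of our ingredients are classical. Shifting a plan and appending the terminal law is the standard device of MPC \cite{scokaert, rawlings}, and \cite{allan, yu} exploit the slack it leaves in the terminal constraint. Sublevel sets of the cost are used to handle state constraints in \cite{boccia}. Obtaining robustness from compactness is familiar for difference inclusions \cite{kellettteel}. Defining a gain as a supremum over trajectories and then regularizing it is common in ISS theory \cite{sontag, kellett}. The guard crossing argument is that of \cite{olkin}.

The contribution is a shorter route through these ideas: (a) One compactness argument, applied to strict inequalities, replaces the moduli of continuity and the separate proofs of feasibility, invariance and descent (Lemma~\ref{lem:step}). (b) The initial state, the elapsed time and the tube size are merged into one scalar, so that one supremum replaces the ISS Lyapunov theorem (Proposition~\ref{prop:final}). (c) A backward induction shows that the final guard constraints are inactive at the relevant cost level, even after a small tightening (Lemma~\ref{lem:cheap}). No stability or robustness result is quoted in any proof.

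\section{Preliminaries}
\subsection{Dynamical Systems}
Assumptions and theorems are numbered as in \cite{olkin}. The system has finitely many modes. In mode $\calI$ the state lies in a domain $\calD_\calI \subset \bbR^n$ and follows
\begin{equation*}
    \dot{x} = f_\calI(x,u) + w(t),
\end{equation*}
where $f_\calI$ is locally Lipschitz. Each mode has finitely many guards. A guard $p$ is a level set $\set{x}{h_p(x) = c_p}$ of a continuous function, and reaching it triggers a continuous reset map into the next mode.

We adopt three conventions from \cite{olkin}. First, signs are chosen so that being \emph{clear} of the guard $p$ means $h_p(x) < c_p$. Second, the flow of a mode can be continued past its guards. Third, an inequality constraint that holds at two consecutive samples is taken to hold between them.

\begin{assumption}[Resets]\label{as:reset}
    Each reset leaves the state clear of the guards of the new mode.
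\end{assumption}
\begin{assumption}[Disturbances]\label{as:dist}
    The disturbance takes values in a bounded set $\calW$ that contains $0$.
\end{assumption}

The sampling period $\delta t$ is fixed, and the input over one period is described by finitely many parameters. The target is the origin of the final domain $\calD_F$. Define the open set
\begin{equation*}
    \calX := \set{x}{h_p(x) < c_p \text{ for all guards } p \text{ of } \calD_F} \subset \calD_F.
\end{equation*}
Let $\calU$ be the set of input parameters that the planner may use in $\calD_F$. The undisturbed flow in $\calD_F$ over one period is a continuous map $\bar{f} : \overline{\calX} \times \calU \to \bbR^n$.

\subsection{MPC Stability and Robustness}
Subscripts index predicted states and superscripts index closed loop samples. The classes $\calK$, $\calK_\infty$ and $\calK\calL$ are the usual ones \cite{rawlings}. A predicted trajectory $z = (x_0, u_0, \dots, u_{N-1}, x_N)$, with $N \geq 1$, has cost
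\begin{equation*}
    J(z) = \sum_{k=0}^{N-1} L(x_k,u_k) + \Phi(x_N).
\end{equation*}

\begin{assumption}[Costs]\label{as:cost}
    $L$ and $\Phi$ are continuous, nonnegative, and zero at the origin.
\end{assumption}
\begin{assumption}[Constraint Sets]\label{as:sets}
    The input sets are compact and contain $0$. The terminal set is $\calE = \set{x}{\Phi(x) \leq c_f}$, where $c_f > 0$.
\end{assumption}
\begin{assumption}[Terminal Law]\label{as:terminal}
    Some map $\kappa_f : \calE \to \calU$, not necessarily continuous, satisfies
    \begin{equation*}
        L(x,\kappa_f(x)) + \Phi(\bar{f}(x,\kappa_f(x))) \leq \Phi(x) \quad \forall x \in \calE.
    \end{equation*}
    In particular, it keeps $\calE$ invariant.
\end{assumption}
\begin{assumption}[Stage Cost]\label{as:stage}
    $L(x,u) \geq \alpha_L(\norm{(x,u)})$ for some $\alpha_L \in \calK_\infty$.
\end{assumption}
\begin{assumption}[Equilibrium]\label{as:eq}
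    $\bar{f}(0,0) = 0$, and the terminal set is clear of the guards: $\calE \subset \calX$.
\end{assumption}

A trajectory that ends in $\calE$ can be \emph{padded} with any number of steps of $\kappa_f$. The added states lie in $\calE \subset \calX$, and by Assumption~\ref{as:terminal} the sum of the stage and terminal costs does not increase.

\section{Control Architecture and Properties}
\textbf{Hybrid MPC}. The top layer works with the undisturbed sampled system, in which each step is a reset or a period of flow that stops early at a guard. Its problem is feasible at a state if admissible inputs lead from that state to $\calE$, in the final mode, in $N$ steps. The modes and guards visited by a feasible solution form a \emph{schedule}.

\textbf{Fixed mode MPC}. The middle layer minimizes $J$ along the schedule from the measured state, applies the first input, and repeats. Its constraints before the last reset are given ahead of Theorem~\ref{thm:main}. After the last reset its problem is time invariant, and we describe it as follows. A \emph{plan} from $x_0$ is a trajectory $z$ with
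\begin{equation}\label{eq:plan}
\begin{gathered}
    (x_k,u_k) \in \overline{\calX} \times \calU, \quad x_{k+1} = \bar{f}(x_k,u_k) \quad (0 \leq k < N),\\
    x_N \in \calE.
\end{gathered}
\end{equation}
A plan is \emph{feasible} if $x_1, \dots, x_N \in \calX$. The \emph{nominal problem} is to minimize $J$ over the feasible plans from the measured state.

\textbf{Low level controller}. The bottom layer tracks the plan. It enters the analysis only through the tube of Definition~\ref{def:tube}.

\subsection{Stability}
We begin with the nominal theorem of \cite{olkin}. It is not needed later, but the dual mode idea of \cite{michalska} proves it in a few lines, without the compactness of $\calF$ assumed in \cite{olkin}.

\begin{theorem}[Nominal Hybrid Stability]\label{thm:nominal}
    Let Assumptions \ref{as:cost}--\ref{as:eq} hold, and let the hybrid problem be feasible on a set $\calF$. For the undisturbed sampled system, there is a controller that gives $x^j \to 0$ for every $x^0 \in \calF$ and makes the origin of $\calD_F$ stable in the sense of Lyapunov.
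\end{theorem}
\begin{proof}
    On $\calE$, in the final mode, apply $\kappa_f$. Elsewhere take the first step of a shortest admissible trajectory to that set. The state arrives there within $N$ steps. From any such $x^i \in \calE$, summing Assumption~\ref{as:terminal} gives
    \begin{equation*}
        \sum_{j \geq i} \alpha_L(\norm{x^j}) \leq \Phi(x^i).
    \end{equation*}
    Hence $x^j \to 0$, and $\norm{x^j} \leq \alpha_L^{-1}(\Phi(x^i))$ for $j \geq i$. The latter is Lyapunov stability, because $\calE$ is a neighborhood of the origin and $\Phi(x) \to 0$ as $x \to 0$.
\end{proof}

\subsection{Robustness}
\begin{definition}[Tube]\label{def:tube}
    A tube is specified by its cross section $\calT \subset \bbR^n$ at time $\delta t$, with $0 \in \calT$. Its size is $d := \sup_{e \in \calT}\norm{e}$, written $\textup{diam}(\calT(\delta t))$ in \cite{olkin}. It is \emph{valid} if, for every disturbance with values in $\calW$, the true flow that starts at $x_0$ and tracks the computed trajectory lies in $x_1 + \calT$ after one period, resets being ignored.
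\end{definition}

The \emph{tightened problem} is the nominal problem with the stronger constraints $x_k + \calT \subset \calX$ for $1 \leq k \leq N$.

\begin{definition}[Robust Asymptotic Stability]\label{def:ras}
    The origin is robustly asymptotically stable in a set if there are $\delta > 0$, $\beta \in \calK\calL$ and $\gamma \in \calK$ with the following property. For every valid tube with $d \leq \delta$, closed loop trajectories that start in the set remain in it and satisfy
    \begin{equation*}
        \norm{x^j} \leq \beta(\norm{x^0}, j) + \gamma(d) \quad \forall j \geq 0.
    \end{equation*}
\end{definition}

As in \cite[Prop.~4]{olkin}, fix any $\rho > 0$ whose sublevel set is clear of the guards:
\begin{equation}\label{eq:S}
    \calS := \set{x_0}{z \text{ is a feasible plan}, \ J(z) \leq \rho} \subset \calX.
\end{equation}
Let $\calZ$ be the set of all plans of cost at most $\rho$.

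\begin{lemma}\label{lem:cheap}
    Under Assumptions \ref{as:cost}--\ref{as:eq} and \eqref{eq:S}, all states of a plan in $\calZ$ lie in $\calS$, so the plan is feasible. The sets $\calZ$ and $\calS$ are compact.
\end{lemma}
\begin{proof}
    Let $z \in \calZ$ and argue backwards from $k = N$. If the states after $x_k$ lie in $\calX$, then the tail from $x_k$, padded to length $N$, is a feasible plan of cost at most $\rho$. Thus $x_k \in \calS \subset \calX$, and the induction continues.

    The conditions \eqref{eq:plan} and $J \leq \rho$ are closed. On $\calZ$ we have $\norm{(x_k,u_k)} \leq \alpha_L^{-1}(\rho)$ for $k < N$, which also bounds $x_N = \bar{f}(x_{N-1},u_{N-1})$. So $\calZ$ is compact, as is its projection $\calS$.
\end{proof}

Padding the single state $x_0$ shows that every minimizer of the nominal problem satisfies
\begin{equation}\label{eq:good}
    \Phi(x_0) \geq c_f \quad \text{or} \quad J(z) \leq \Phi(x_0).
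\end{equation}

\begin{lemma}[Uniform Margin]\label{lem:step}
    Under Assumptions \ref{as:cost}--\ref{as:eq} and \eqref{eq:S}, for each $\epsilon > 0$ there is a $\theta = \theta(\epsilon) > 0$ with the following property. If $z \in \calZ$ satisfies \eqref{eq:good} and $\norm{e} \leq \theta$, then the inputs $u_1, \dots, u_{N-1}, \kappa_f(x_N)$ generate a feasible plan $z'$ from $x_1 + e$, and
    \begin{equation}\label{eq:step}
        J(z') \leq \max\{J(z), \epsilon\} - \theta.
    \end{equation}
\end{lemma}
\begin{proof}
    Since $\kappa_f$ may be discontinuous, we treat the last input as a variable. Let $\calC$ be the set of pairs $(z,u_N) \in \calZ \times \calU$ that satisfy \eqref{eq:good} and
    \begin{equation}\label{eq:last}
        L(x_N,u_N) + \Phi(\bar{f}(x_N,u_N)) \leq \Phi(x_N).
    \end{equation}
    Both conditions are closed, so $\calC$ is compact. It contains $(z,\kappa_f(x_N))$ for every $z$ in the statement.

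    Given a pair in $\calC$ and $(e,\tau) \in \bbR^n \times \bbR$, let $z'$ be the trajectory with inputs $u_1, \dots, u_N$ and states $y_0 = x_1 + e$, $y_1, \dots, y_N$. Consider the conditions
    \begin{subequations}\label{eq:strict}
    \begin{align}
        \Phi(y_N) &< c_f, \label{eq:strict_a}\\
        y_0, \dots, y_N &\in \calX, \label{eq:strict_b}\\
        J(z') + \tau &< \max\{J(z), \epsilon\}. \label{eq:strict_c}
    \end{align}
    \end{subequations}
    We check them at $(e,\tau) = 0$, where $y_k = x_{k+1}$ for $k < N$ and $y_N = \bar{f}(x_N,u_N)$.

    By \eqref{eq:last}, $\Phi(y_N) < \Phi(x_N) \leq c_f$ if $x_N \neq 0$, and $\Phi(y_N) = 0$ if $x_N = 0$. This gives \eqref{eq:strict_a}. Then $y_N \in \calE \subset \calX$, and Lemma~\ref{lem:cheap} gives the rest of \eqref{eq:strict_b}. By \eqref{eq:last} again, $J(z') \leq J(z) - L(x_0,u_0)$. If $x_0 \neq 0$, this is less than $J(z)$. If $x_0 = 0$, then \eqref{eq:good} forces $J(z) = 0$, so $J(z') < \epsilon$. This gives \eqref{eq:strict_c}.

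    By continuity, \eqref{eq:strict} defines a relatively open subset of $\calC \times \bbR^{n+1}$, and we have shown that it contains $\calC \times \{0\}$. As $\calC$ is compact, there is a $\theta > 0$ such that \eqref{eq:strict} holds on all of $\calC$ whenever $\norm{e} \leq \theta$ and $|\tau| \leq \theta$. Take $\tau = \theta$.
\end{proof}

\begin{proposition}[Robustness in the Final Domain]\label{prop:final}
    Let Assumptions \ref{as:cost}--\ref{as:eq} and \eqref{eq:S} hold. There are $\delta > 0$ and $\gamma \in \calK$ such that, for every valid tube with $d \leq \delta$ and every $x^0 \in \calS$, the closed loop of either the nominal or the tightened problem is defined for all $j \geq 0$, stays in $\calS$, and satisfies
    \begin{equation}\label{eq:iss}
        \norm{x^j} \leq \gamma\left(\max\left\{\frac{\norm{x^0}}{1 + j\norm{x^0}},\, d\right\}\right).
    \end{equation}
    In particular, Definition~\ref{def:ras} holds in $\calS$ with $\beta(s,j) = \gamma(s/(1+js))$.
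\end{proposition}
\begin{proof}
    \textit{Invariance}. The set $\calS$ is compact and $\calX$ is open. Choose $\delta \in (0, \theta(\rho)]$ so that the closed $\delta$-neighborhood of $\calS$ lies in $\calX$, and let $d \leq \delta$. By Lemma~\ref{lem:cheap}, every plan in $\calZ$ meets the tightened constraints. If $x^j \in \calS$, the plans in $\calZ$ from $x^j$ form a nonempty compact set. So both problems have minimizers, and they have the same ones. Any minimizer $z^j$ lies in $\calZ$ and satisfies \eqref{eq:good}.

    The next state is within $d$ of $x_1^j$. Lemma~\ref{lem:step} with $\epsilon = \rho$ gives it a feasible plan of cost below $\rho$. Hence $x^{j+1} \in \calS \subset \calX$, and no guard is met.

    \textit{Descent}. Let $\epsilon > 0$ and suppose also that $d \leq \theta = \theta(\epsilon)$. Optimality and \eqref{eq:step} give $J(z^{j+1}) \leq \max\{J(z^j),\epsilon\} - \theta$. By induction and Assumption~\ref{as:stage},
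    \begin{equation}\label{eq:descent}
        \alpha_L(\norm{x^j}) \leq J(z^j) \leq \max\{J(z^0) - j\theta, \ \epsilon\}.
    \end{equation}

    \textit{The gain}. For $t \geq 0$, let $\omega(t)$ be the supremum of $\norm{x^j}$ over all $d \leq \delta$, all closed loop trajectories in $\calS$ with one-step errors at most $d$, and all $j \geq 0$ such that
    \begin{equation}\label{eq:small}
        \max\left\{\frac{\norm{x^0}}{1 + j\norm{x^0}},\, d\right\} \leq t.
    \end{equation}
    The function $\omega$ is nondecreasing, and it is bounded because $\calS$ is. By definition, \eqref{eq:iss} holds with $\omega$ in place of $\gamma$.

    We claim that $\omega(t) \to 0$ as $t \to 0$. Given $\epsilon \in (0,c_f)$, put $\theta = \theta(\epsilon)$. Take $t > 0$ so small that $t \leq \theta$, $2t\rho \leq \theta$, and $\Phi \leq \epsilon$ on the closed ball of radius $2t$. Assume \eqref{eq:small}, so that $d \leq \theta$.
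    \begin{itemize}
        \item If $j\norm{x^0} \leq 1$, then $\norm{x^0} \leq 2t$, and $J(z^0) \leq \epsilon$ by \eqref{eq:good}.
        \item If $j\norm{x^0} > 1$, then $j \geq 1/(2t)$, and $j\theta \geq \rho \geq J(z^0)$.
    \end{itemize}
    In both cases \eqref{eq:descent} gives $\norm{x^j} \leq \alpha_L^{-1}(\epsilon)$. Thus $\omega(t) \leq \alpha_L^{-1}(\epsilon)$, which proves the claim.

    Finally, set $\gamma(t) := t + \int_1^2 \omega(rt)\,dr$. This function is strictly increasing, and $\omega(t) \leq \gamma(t) \leq t + \omega(2t)$. It therefore vanishes and is continuous at $0$. For $t > 0$ it equals $t + t^{-1}\int_t^{2t}\omega(r)\,dr$, which is continuous. So $\gamma \in \calK$ and \eqref{eq:iss} holds.
\end{proof}

\begin{remark}
    Exact minimization is not essential. The same proof applies to any solver whose plans satisfy \eqref{eq:good}, whose first plan costs at most $\rho$, and whose later plans cost no more than the shifted plan $z'$.
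\end{remark}

We now turn to the robust fixed mode MPC of \cite[Eq.~(16)]{olkin}, for a schedule with at least one reset. The nodes $0, \dots, N$ are divided into consecutive blocks, one for each scheduled visit to a mode. Every block but the last has a scheduled guard $G$ and ends with a \emph{contact} node followed by a \emph{virtual} node. Predicted states start from the measured state and follow the dynamics of their block. Each later block starts at the reset of the planned impact state. The inputs lie in the planner's input sets, and $x_N \in \calE$. At nodes $k \geq 1$ the state constraints are
\begin{subequations}\label{eq:robust}
\begin{align}
    x_k + \calT &\subset \set{x}{h_p(x) < c_p}, \label{eq:avoid}\\
    h_G(x_k) &= c_G \quad \text{(contact node)}, \label{eq:contact}\\
    x_k + \calT &\subset \set{x}{h_G(x) \geq c_G} \quad \text{(virtual node)}. \label{eq:virtual}
\end{align}
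\end{subequations}
Here \eqref{eq:avoid} is imposed for every guard $p$ of the node's mode, except for $p = G$ at the contact and virtual nodes.

After a period without impact, the first node is deleted and one node is added to the last block. When the true state hits $G$, it is reset, the remaining nodes of the current block are transferred to the last block, and the problem is solved again at once. An initial state on the first scheduled guard is treated as such an impact; otherwise the initial state is clear of the guards. When only the last block remains, the problem is the tightened problem above.

\begin{assumption}[Persistent Feasibility]\label{as:feasible}
    There is a $\bar{d} > 0$ such that, for each tube with $d \leq \bar{d}$, the robust fixed mode problem is feasible on a set $\hat{\calF}$ that the disturbed closed loop leaves invariant.
\end{assumption}

\begin{remark}
    Our formulation makes four points of \cite{olkin} explicit.
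    \begin{enumerate}
        \item Nonnegativity of $\Phi$ and continuity of $\bar{f}$ are hypotheses of the theorem of \cite{allan} that is applied there.
        \item The sublevel set in \eqref{eq:S} ranges over feasible plans, as in \cite{allan}. In \cite{olkin} it is also intersected with the nominal region of attraction. Proposition~\ref{prop:final} with $d = 0$ shows that this removes nothing.
        \item The proof in \cite{olkin} treats the last phase as the nominal problem, and we cover both that and the tightened problem. If the inputs are also tightened in $\calD_F$, then $\calU$ is the tightened set, in Assumption~\ref{as:terminal} and \eqref{eq:S} as elsewhere.
        \item The displayed constraints in \cite{olkin} list only \eqref{eq:contact} at a contact node, while its text and proof have the other guards avoided throughout. We follow the text. This serves only to exclude unscheduled impacts, for which the loop has no update rule.
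    \end{enumerate}
\end{remark}

\begin{theorem}[Robust Hybrid Stability]\label{thm:main}
    Let Assumptions \ref{as:reset}--\ref{as:feasible} and \eqref{eq:S} hold. Take a schedule from a feasible solution of the hybrid problem, and suppose that the image of its last reset map lies in $\calS$. Let the tube be valid with $d \leq \bar{d}$, and let $x^0 \in \hat{\calF}$. Then:
    \begin{enumerate}
        \item The state hits the scheduled guards in order, and the last reset places it in $\calS$ after at most $N$ periods.
        \item The origin is robustly asymptotically stable in $\calS$. Specifically, let $\delta$ and $\gamma$ be as in Proposition~\ref{prop:final}. If $d \leq \delta$, the state stays in $\calS$ and satisfies \eqref{eq:iss}, with the time index restarted at the last reset.
    \end{enumerate}
\end{theorem}
\begin{proof}
    By Assumption~\ref{as:feasible}, every solve has a trajectory that satisfies \eqref{eq:robust}. Consider a solve before the last reset at which the state is clear of the guards and node $1$ belongs to the current block. Both properties hold at the start of each such block, by Assumption~\ref{as:reset} and because the block has at least two nodes.

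    Let $\varphi$ be the true flow over the next period with resets ignored, so that $\varphi(\delta t) \in x_1 + \calT$. By \eqref{eq:avoid} and the convention between samples, $\varphi$ stays clear of every guard other than $G$. If it meets $G$, the scheduled reset occurs. If it does not, the intermediate value theorem gives $h_G(\varphi(\delta t)) < c_G$. By \eqref{eq:virtual}, node $1$ is then not the virtual node, so both properties hold at the next solve.

    A block can therefore end only by its scheduled reset. At most $N$ nodes precede the last block, and each update removes at least one of them. So the last reset occurs within $N$ periods, and by hypothesis it lands in $\calS$. From then on Proposition~\ref{prop:final} applies.
\end{proof}

\section{Examples}
Two scalar systems without guards show that Proposition~\ref{prop:final} needs the conventions on $\Phi$ and $\calU$. Both use $L(x,u) = x^2 + u^2$.

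\textbf{Sign of the terminal cost.} Take $\bar{f}(x,u) = 2x$, $\calU = \{0\}$ and $\Phi(x) = -x^2$. Then $\calE = \calS = \bbR$, and Assumptions \ref{as:cost}--\ref{as:eq} hold apart from $\Phi \geq 0$. The origin is unstable.

\textbf{Input tightening.} Take $\bar{f}(x,u) = 2x + u$, $\calU = [-2,2]$, $\Phi(x) = 5x^2$, $c_f = 5$ and $\kappa_f(x) = -2x$. Assumptions \ref{as:cost}--\ref{as:eq} hold. If the planner's inputs are afterwards shrunk to $\{0\}$, every nonzero undisturbed state doubles until the problem is infeasible. A terminal law for the untightened inputs is therefore not enough.

\section{Conclusion}
We proved the robust stabilization theorem of Olkin and Ames from continuity, compactness and the intermediate value theorem. Inequality \eqref{eq:step} gives invariance at the level $\epsilon = \rho$ and descent at every smaller level, and one supremum turns this into the ISS estimate. As in \cite{olkin}, the admissible tube size is not computed, and feasibility before the last reset is assumed. Deriving that feasibility from properties of the guards and reset maps is a natural next step.

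\begin{thebibliography}{99}
\bibitem{olkin} Z. Olkin and A. D. Ames, ``Layered nonlinear model predictive control for robust stabilization of hybrid systems,'' arXiv:2503.12810, 2025.

\bibitem{grimm} G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, ``Examples when nonlinear model predictive control is nonrobust,'' \emph{Automatica}, vol.~40, 2004.

\bibitem{allan} D. A. Allan, C. N. Bates, M. J. Risbeck, and J. B. Rawlings, ``On the inherent robustness of optimal and suboptimal nonlinear MPC,'' \emph{Systems \& Control Letters}, vol.~106, 2017.

\bibitem{pannocchia} G. Pannocchia, J. B. Rawlings, and S. J. Wright, ``Conditions under which suboptimal nonlinear MPC is inherently robust,'' \emph{Systems \& Control Letters}, vol.~60, 2011.

\bibitem{yu} S. Yu, M. Reble, H. Chen, and F. Allg\"ower, ``Inherent robustness properties of quasi-infinite horizon nonlinear model predictive control,'' \emph{Automatica}, vol.~50, 2014.

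\bibitem{jiang} Z.-P. Jiang and Y. Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, 2001.

\bibitem{kuntz} S. J. Kuntz and J. B. Rawlings, ``Beyond inherent robustness: strong stability of MPC despite plant-model mismatch,'' arXiv:2411.15452, 2024.

\bibitem{rawlings} J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd~ed. Nob Hill, 2017.

\bibitem{makarow} A. Makarow and C. Kirches, ``Fast switching in mixed-integer model predictive control,'' arXiv:2411.19300, 2024.

\bibitem{scokaert} P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Automatic Control}, vol.~44, 1999.

\bibitem{boccia} A. Boccia, L. Gr\"une, and K. Worthmann, ``Stability and feasibility of state constrained MPC without stabilizing terminal constraints,'' \emph{Systems \& Control Letters}, vol.~72, 2014.

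\bibitem{kellettteel} C. M. Kellett and A. R. Teel, ``Smooth Lyapunov functions and robustness of stability for difference inclusions,'' \emph{Systems \& Control Letters}, vol.~52, 2004.

\bibitem{sontag} E. D. Sontag and Y. Wang, ``New characterizations of input-to-state stability,'' \emph{IEEE Trans. Automatic Control}, vol.~41, 1996.

\bibitem{kellett} C. M. Kellett, ``A compendium of comparison function results,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~26, 2014.

\bibitem{michalska} H. Michalska and D. Q. Mayne, ``Robust receding horizon control of constrained nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol.~38, 1993.
\end{thebibliography}
\end{document}
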